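# Limits of the Path-Reactance Criterion for Dynamic Power Injection Attacks on Linearized Three-Phase Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**—A compromised inverter can disturb the voltage of a feeder by varying its power over time. In single-phase radial feeders with integral voltage control and a uniform resistance-to-reactance ratio, the worst deviation at the attacked node is known to be proportional to its path reactance, whatever the control gains. This study determines how far that criterion extends to three phases. We use the linearized power flow with transposed lines from a fixed finite catalog, one gain per node, and an attack on one phase of one node. The answer depends on the spread $\delta$ of an angle associated with each line type. If $\delta=0$, the deviation per unit attack power is at most a constant times the path length. If $\delta>0$, the worst ratio of deviation to path length over feeders of depth $h$ is $\Theta(\rho^h)$, where
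$$\rho=\frac{\delta}{2\sin\delta}+\frac1{1+\cos\delta}>1 .$$
This remains true when all gains are equal. Over feeders with $n$ nodes and arbitrary gains, the worst ratio grows polynomially, with exponent between $\log_2\sec(\delta/3)$ and $1-\cos(\delta/2)$. Hence, for $\delta>0$, no size-independent path constraint guarantees voltage security.

**Index Terms**—Distribution network planning, peak-to-peak gain, power injection attack, three-phase feeders.

## I. Introduction

Smart inverters regulate the voltage of active distribution networks, and they also give an adversary a way to inject power. A planner usually knows the lines of a feeder but not the future settings of its inverters. A useful security criterion should therefore depend on the lines alone.

Sasahara, Yamada, Imura, and Sandberg [1] found such a criterion for single-phase radial feeders with a uniform resistance-to-reactance ratio. The worst voltage deviation at the attacked node is a fixed multiple of the reactance between that node and the substation. Neither the gains nor the rest of the feeder matter, and this turns resilient planning into a mixed-integer linear program (MILP). They suggest extending the result to non-uniform lines by perturbation analysis.

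Residential inverters, however, are commonly connected to a single phase. An attack on one of them is unbalanced even when the feeder is perfectly balanced. It excites modes that depend on the mutual impedance of the lines, which a one-line model omits. These modes lack the real symmetric structure on which the proof in [1] rests.

This study quantifies the consequence in the linearized three-phase model, with transposed lines and the same gain on the three phases of each node. Each line type has a *coupling angle*, and $\delta$ denotes the spread of these angles over a finite catalog. Our contributions are as follows.

1. If $\delta=0$, the path criterion survives up to a constant. If $\delta>0$, its worst-case error factor on feeders of depth $h$ is $\Theta(\rho^h)$, with the exact base $\rho$ given in the abstract (Theorem 1).
2. For $\delta>0$, $n$ nodes, and arbitrary gains, the worst-case error factor is polynomial in $n$. We determine the exponent, which is of order $\delta^2$, within a factor of $1.56$ (Theorem 2).
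3. For $\delta>0$, no fixed safety margin repairs the planning constraint (Corollary 1). This holds even if all types have the same positive-sequence impedance, so that the one-line model meets the uniformity assumption of [1].

### Related Work

Lindström et al. [2] characterized the worst power injection attack on line grids over a finite horizon, and [1] extended this to trees and an infinite horizon. More recently, [3] verifies voltage safety of droop-controlled radial feeders under actuator and sensor attacks, and [4] optimizes coordinated attacks on inverter commands. To our knowledge, no earlier work gives gain-independent upper or lower growth rates for the dynamic attack impact on three-phase feeders.

Our network model is that of Gan and Low [5] and Kekatos et al. [6]. The latter observed that mutual resistance adds an antisymmetric part to the reactance matrix, and studied the convergence of local control in its presence. Our question concerns the peak response of the stable closed loop.

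Two ideas come from analysis. First, the integral that we estimate is a square function of an accretive matrix. McIntosh's counterexample to Kato's square root problem [7] shows that such estimates can fail for abstract sectorial forms, but it does not address trees. Second, the proof of Lemma 5 follows the holomorphic deformation method of Astala [8] and uses the symmetric Harnack inequality of Smirnov [9], both developed for the dimension of quasicircles.

### Organization

Sec. II states the model and the problem. Sec. III reduces the attack impact to a circuit quantity, which Sec. IV bounds from above. Sec. V constructs vulnerable feeders and proves the main theorems. Sec. VI gives a numerical example, and Sec. VII concludes.

## II. Modeling and Problem Description

### A. Three-phase network and inverter dynamics

A feeder is a tree with substation $0$ and consumer nodes $1,\dots,n$. Line $e$ joins node $e$ to its parent $e^-$, so lines and consumer nodes share their labels. Let $\mathcal P_k$ be the set of lines between the substation and node $k$. The *depth* of the feeder is $\max_k|\mathcal P_k|$.

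Fix a finite catalog of line types. A type consists of a positive-sequence impedance $r+\mathrm jx$ and a mutual impedance $r^{\rm m}+\mathrm jx^{\rm m}$ per unit length, where $r,x>0$ and $r^{\rm m},x^{\rm m}\ge0$. A transposed line $e$ of this type and of length $l_e>0$ has the phase impedance matrix
$$Z_e=l_e\big[(r+\mathrm jx)I_3+(r^{\rm m}+\mathrm jx^{\rm m})\mathbf 1\mathbf 1^\top\big].$$
The path length of node $k$ is $d_k:=\sum_{e\in\mathcal P_k}l_e$. Throughout, $c$ and $C$ denote positive constants that depend only on the catalog and may change from line to line. In particular, the path reactance lies between $cd_k$ and $Cd_k$.

Put $\boldsymbol\phi:=(1,e^{-2\pi\mathrm j/3},e^{2\pi\mathrm j/3})^\top$ and $\tilde Z_e:=\operatorname{diag}(\bar{\boldsymbol\phi})Z_e\operatorname{diag}(\boldsymbol\phi)$. Let $y_k,q_k\in\mathbb R^3$ be the deviations from equilibrium of the squared phase voltages and of the inverter reactive powers at node $k$. The linearized power flow [6, Prop. 2], with the integral controller of [1] on every phase, reads
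$$
\begin{aligned}
y_k&=2\sum_{v=1}^n\ \sum_{e\in\mathcal P_k\cap\mathcal P_v}\big[(\operatorname{Re}\tilde Z_e)\,a^{\rm P}_v+(\operatorname{Im}\tilde Z_e)(q_v+a^{\rm Q}_v)\big],\\
\dot q_k&=-K_ky_k,\qquad q_k(0)=0 .
\end{aligned}\tag{1}
$$
Here $K_k>0$ is a scalar gain, and $a_v^{\rm P},a_v^{\rm Q}\in\mathbb R^3$ are maliciously injected powers.

### B. Attack model and resiliency metric

The attacker controls one phase of one node $i$. By cyclic symmetry we take the first phase. The attack is a measurable signal $a(t)\in\mathbb R^2$ of active and reactive power, with apparent power $|a(t)|\le1$. As in [1], the *attack impact* is the largest deviation at the attacked terminal:
$$\gamma_i:=\sup_a\ \sup_{t\ge0}\,|y_{i,1}(t)| .$$

### C. Amplification problem

For single-phase feeders with a uniform ratio $m=r/x$, [1, Thm. 1] shows that the impact is $2\sqrt{1+m^2}$ times the $i$th diagonal entry of the reactance matrix. Thus $\gamma_i/d_i$ is bounded there.

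Let $\Gamma_{\rm dep}(h)$ be the supremum of $\gamma_i/d_i$ in model (1) over all feeders of depth at most $h$, all gains, and all targets. Define $\Gamma_{\rm size}(n)$ in the same way over feeders with at most $n$ consumer nodes. Our problem is to find how these quantities grow. Branches that meet only at the substation do not interact, so we assume that the substation has one outgoing line.

## III. Characterization of the Attack Impact

### A. Modal representation

For each line define
$$\xi_e:=l_e(2x+3x^{\rm m}+3\mathrm jr^{\rm m}),\qquad \eta_e:=l_e(2r+3r^{\rm m}-3\mathrm jx^{\rm m}).$$
The *coupling angle* $\arg\xi_e\in[0,\pi/2)$ depends only on the type. Let $\theta_-$ and $\theta_+$ be its extreme values over the catalog, and set
$$\delta:=\theta_+-\theta_-<\pi/2,\qquad \beta:=\delta/2,\qquad \theta_{\rm c}:=(\theta_++\theta_-)/2 .$$
For $\delta>0$ we use the constants
$$\rho:=\frac{\delta}{2\sin\delta}+\frac1{1+\cos\delta},\qquad \alpha_-:=\log_2\sec\frac\delta3,\qquad \alpha_+:=1-\cos\frac\delta2 .$$
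Both terms of $\rho$ exceed $1/2$, so $\rho>1$.

Let $X$ and $R$ be the complex symmetric matrices whose $(k,v)$ entries are the sums of $\xi_e$ and $\eta_e$, respectively, over $\mathcal P_k\cap\mathcal P_v$. With $K:=\operatorname{diag}(K_k)$ and the canonical basis vectors $\mathbf e_k$, put
$$s(t)=(s^{\rm P}(t),s^{\rm Q}(t)):=\mathbf e_i^\top e^{-XKt}\,(R\mathbf e_i,\ X\mathbf e_i).$$
Define $s_0$ in the same way with $(\xi_e,\eta_e)$ replaced by $(2l_ex,2l_er)$.

**Lemma 1.** *With $\sigma:=\frac13s_0+\frac23\operatorname{Re}s$,*
$$\gamma_i=|\sigma(0)|+\int_0^\infty|\dot\sigma(t)|\,dt,\qquad cd_i\le|\sigma(0)|\le Cd_i .$$

*Proof.* The matrices $\Pi_0=\mathbf 1\mathbf 1^\top/3$, $\Pi=\boldsymbol\phi\boldsymbol\phi^{\mathsf H}/3$, and $\bar\Pi$ are mutually orthogonal projections with sum $I_3$. Since $\tilde Z_e=l_e[(r+\mathrm jx)I_3+3(r^{\rm m}+\mathrm jx^{\rm m})\bar\Pi]$, we have
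$$2\operatorname{Im}\tilde Z_e=2l_ex\,\Pi_0+\xi_e\Pi+\bar\xi_e\bar\Pi,\qquad 2\operatorname{Re}\tilde Z_e=2l_er\,\Pi_0+\eta_e\Pi+\bar\eta_e\bar\Pi .$$
Hence (1) splits into three modes. Each projection has diagonal entries $1/3$, so $\sigma$ is the step response from $a$ to $y_{i,1}$:
$$y_{i,1}(t)=\sigma(0)a(t)+\int_0^t\dot\sigma(t-\tau)a(\tau)\,d\tau .$$
The supremum is obtained by aligning $a$ with these coefficients and letting $t\to\infty$. Finally, $\sigma(0)=2\sum_{e\in\mathcal P_i}l_e(r+r^{\rm m},\,x+x^{\rm m})$. ∎

### B. An auxiliary circuit

Let $\Sigma:=\{w:|\arg w|\le\beta\}\cup\{0\}$ and $z_e:=e^{-\mathrm j\theta_{\rm c}}\xi_e\in\Sigma$. Consider the circuit with line impedances $z_e$, a grounded substation, and a shunt conductance $\lambda K_k$ at each node $k$, where $\lambda\ge0$. Its grounded Laplacian is $L=e^{\mathrm j\theta_{\rm c}}X^{-1}$, and its impedance matrix is the symmetric matrix
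$$G(\lambda):=(L+\lambda K)^{-1}.$$

The sector $\Sigma$ is closed under addition and under inversion of nonzero elements. Every branch of the circuit therefore has its admittance in $\Sigma$. Since $\delta<\pi/2$,
$$|w+w'|\ge|w|\qquad(w,w'\in\Sigma).\tag{2}$$

Inject a current at one node, and cross a line $e$ in the direction away from that node. Let $u$ and $u'$ be the potentials before and after the crossing. If the far end is the substation, then $u'=0$. Otherwise
$$u'=u/(1+z_eY),\tag{3}$$
where $Y\in\Sigma$ is the admittance beyond the line. Because $|1+z_eY|-1\ge\operatorname{Re}(z_eY)\ge|z_eY|\cos\delta$, both cases give
$$|u-u'|\cos\delta\le|u|-|u'| .\tag{4}$$

Let $v(k)$ be the last node of $\mathcal P_i$ on the path from the substation to $k$. Define
$$E:=\int_0^\infty\sum_{k}K_k\,|G_{k\,v(k)}(\lambda)|^2\,d\lambda,\qquad D:=\sum_{e\in\mathcal P_i}|z_e|\le Cd_i .$$

**Lemma 2.** *We have $\gamma_i\le C(d_i+E)$. If $\delta=0$, then $\gamma_i\le Cd_i$.*

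*Proof.* Both $X\mathbf e_i$ and $R\mathbf e_i$ have the form $Xf$ with
$$f=\sum_{e\in\mathcal P_i}m_e(\mathbf e_e-\mathbf e_{e^-}),\qquad \mathbf e_0:=0,$$
where $m_e=1$ and $m_e=\eta_e/\xi_e$, respectively. In either case $|m_e|\le C$. Let $b^{\rm Q}$ and $b^{\rm P}$ be the corresponding vectors $b=K^{1/2}Xf$, and let $A:=K^{1/2}XK^{1/2}=A^\top$. Each component of $\dot s(t)$ equals $-(e^{-At/2}b^{\rm Q})^\top e^{-At/2}b$. By the Cauchy–Schwarz inequality, it suffices to bound
$$J(b):=\int_0^\infty\|e^{-At}b\|^2dt .$$

Suppose that all $\xi_e$ have the same argument $\theta$. Then $A_0:=e^{-\mathrm j\theta}A$ is real and positive definite, and
$$J(b)=\frac{b^{\mathsf H}A_0^{-1}b}{2\cos\theta}=\frac{\sum_{e\in\mathcal P_i}|m_e|^2|\xi_e|}{2\cos\theta}\le Cd_i .$$
The same calculation with $\theta=0$ applies to $s_0$ for every catalog, so
$$\int_0^\infty|\dot s_0|\,dt\le Cd_i .\tag{5}$$
With Lemma 1, this proves the second claim.

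In general, the numerical range of $A$ lies in $\{w\neq0:0\le\arg w\le\theta_+\}$. Hence $\|(\mathrm j\omega+A)^{-1}\|\le1/(|\omega|\cos\theta_+)$ for real $\omega\ne0$. With $\lambda=1/|\omega|$, the resolvent identity gives
$$\|(\mathrm j\omega+A)^{-1}b\|\le\Big(1+\frac2{\cos\theta_+}\Big)\|(|\omega|e^{\mathrm j\theta_{\rm c}}+A)^{-1}b\|=C\lambda\|K^{1/2}G(\lambda)f\| .$$
By Plancherel's theorem, $J(b)\le C\int_0^\infty\sum_kK_k|(Gf)_k|^2d\lambda$.

Since $G$ is symmetric, $(Gf)_k$ is a sum, with weights $m_e$, of the potential drops along $\mathcal P_i$ caused by a unit injection at $k$. The lines of $\mathcal P_i$ form at most two paths that start at $v(k)$ and lead away from $k$. Summing (4) along them yields $|(Gf)_k|\le C|G_{k\,v(k)}|$. Thus $J(b)\le CE$. ∎

## IV. Upper Bounds on the Attack Impact

In this section $\delta>0$.

### A. Bound in terms of depth

The next lemma limits the amplification contributed by one line.

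**Lemma 3.** *Let $z\in\Sigma\setminus\{0\}$ and $\kappa>0$, and let $Y:[0,\infty)\to\Sigma$ be continuous. Let $M$ be continuously differentiable and nondecreasing, with $M(0)=0$ and $M\le\kappa\operatorname{Re}Y$. Then, for every $\lambda\ge0$,*
$$\int_0^\lambda\frac{dM}{|1+zY|^2}\le\rho\,\kappa\operatorname{Re}\frac{Y(\lambda)}{1+zY(\lambda)} .$$

*Proof.* By scaling and conjugation, assume that $\kappa=1$ and $1/z=1+\mathrm j\tau$, where $0\le\tau\le b:=\tan\beta<1$. If $Y\in\Sigma$ has real part $u$, then
$$|1/z+Y|^2\ge\mu(u):=(1+u)^2+(\tau-bu)_+^2 .$$
The function $\mu$ is increasing because $b\tau<1$. Hence $|1+zY|^{-2}\le(1+\tau^2)/\mu(M)$. Writing $U:=\operatorname{Re}Y(\lambda)$, we obtain
$$\int_0^\lambda\frac{dM}{|1+zY|^2}\le\int_0^U\frac{\varphi(u,\tau)}{(1+u)^2}\,du,\qquad \varphi:=\frac{1+\tau^2}{1+p^2},\quad p:=\frac{(\tau-bu)_+}{1+u}.$$

The function $\varphi$ is nondecreasing in $u$. It is also nondecreasing in $\tau$, because $0\le p\le\tau<1$, $0\le\partial_\tau p\le1$, and $t/(1+t^2)$ increases on $[0,1]$. The probability measure $du/(1+u)^2$ gives $[0,U]$ the mass $U/(1+U)$. The last integral is therefore at most
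$$\frac U{1+U}\int_0^\infty\frac{\varphi(u,b)}{(1+u)^2}\,du=\frac U{1+U}\,(1+b^2)\Big(\frac{\beta}{2b}+\frac12\Big)=\frac{\rho\,U}{1+U}.$$
Here the part $u\le1$ was evaluated by the substitution $t=(1-u)/(1+u)$.

Finally, let $w:=1/(1+zY(\lambda))$. Then $Y(\lambda)w=Y(\lambda)|w|^2+|1-w|^2/z$. Its real part is $U|w|^2+|1-w|^2\ge U/(1+U)$. ∎

**Lemma 4.** *A feeder of depth at most $h$ satisfies $E\le2D\rho^h/(\rho-1)$.*

*Proof.* For a rooted tree of consumer nodes, let $Y(\lambda)$ be its admittance at the root. Let $u_k(\lambda)$ be its potentials when the root is held at potential $1$, and put $M(\lambda):=\int_0^\lambda\sum_kK_k|u_k|^2d\lambda'$. If the root is $v$ and the subtree of its child $e$ has the functions $Y_e,M_e$, then (3) gives
$$Y=\lambda K_v+\sum_e\frac{Y_e}{1+z_eY_e},\qquad M=\lambda K_v+\sum_e\int_0^\lambda\frac{dM_e}{|1+z_eY_e|^2}.$$
A single node has $M=Y$. By Lemma 3 and induction, a tree of height at most $\ell$ has $M\le\rho^\ell\operatorname{Re}Y$.

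For $v\in\mathcal P_i$, apply this to the tree $\{k:v(k)=v\}$, so that $M\le\kappa\operatorname{Re}Y$ with $\kappa=\rho^{h-|\mathcal P_v|}$. This tree contributes $\int_0^\infty|G_{vv}|^2dM$ to $E$.

The admittance $1/G_{vv}$ is the sum of $Y$ and the admittances of the other branches at $v$. By (2) and induction along $\mathcal P_i$, the branch toward the substation has an impedance of modulus at most $D$. Using (2) again, $|G_{vv}|\le\min\{D,\kappa/M\}$. The contribution is therefore at most
$$\int_0^\infty\min\{D,\kappa/u\}^2du=2\kappa D.$$
Summation over $v\in\mathcal P_i$ completes the proof. ∎

### B. Bound in terms of size

Let $G^0$ and $E^0$ denote $G$ and $E$ for the resistive circuit in which each $z_e$ is replaced by $|z_e|$. We use the maximum principle, Dirichlet's principle, and Rayleigh monotonicity for this circuit [10, Ch. 2]. Put $\chi:=\cos\beta>1/2$.

**Lemma 5.** *For $\lambda>0$ and $v=v(k)$,*
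$$\lambda K_k|G_{kv}|^2\le\frac D\chi\,f_k(\lambda)^\chi,\qquad f_k(\lambda):=\frac{\lambda K_k(G^0_{kv})^2}{D}.$$

*Proof.* For $|\operatorname{Im}\zeta|<\pi/2$, give line $e$ the impedance
$$z_e(\zeta):=|z_e|\exp\big(\zeta\,(\arg z_e)/\beta\big),$$
which has a positive real part. The values $\zeta=0$ and $\zeta=\mathrm j\beta$ give the resistive and the original circuit. The matrix $G$ is holomorphic in $\zeta$, and
$$\overline{G_{vv}}=\sum_e\frac{|G_{ev}-G_{e^-v}|^2}{z_e(\zeta)}+\lambda\sum_{k'}K_{k'}|G_{k'v}|^2,\qquad G_{0v}:=0 .\tag{6}$$
Taking real parts shows that $F(\zeta):=\lambda K_kG_{kv}^2/G_{vv}$ satisfies $|F|<1$.

Moreover, $F$ has no zeros. Indeed, by (3), $G_{kv}/G_{vv}$ is a product of factors $z_e^{-1}/(z_e^{-1}+Y)$, where $Y$ is finite and $\operatorname{Re}Y\ge0$. This step uses radiality.

Thus $H:=-\log|F|$ is positive and harmonic, and $H(\bar\zeta)=H(\zeta)$. The map $\tanh(\zeta/2)$ sends the strip to the unit disc and $\pm\mathrm j\beta$ to $\pm\mathrm j\tau$, where $\tau=\tan(\beta/2)$. The average of the Poisson kernels at these two points is
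$$\frac{(1-\tau^2)(1+\tau^2)}{(1+\tau^2)^2-4\tau^2\sin^2t}\ge\frac{1-\tau^2}{1+\tau^2}=\chi .$$
Herglotz's representation now gives $H(\mathrm j\beta)\ge\chi H(0)$, which is the symmetric Harnack inequality of [9]. Hence $|F(\mathrm j\beta)|\le F(0)^\chi$.

Next take $\zeta=\mathrm j\beta$ and divide the real part of (6) by $|G_{vv}|^2$. Since $\operatorname{Re}(1/z_e)\ge\chi/|z_e|$, Dirichlet's principle gives $|G_{vv}|\le G^0_{vv}/\chi$. Therefore
$$\lambda K_k|G_{kv}|^2\le\chi^{-1}G^0_{vv}\,(Df_k/G^0_{vv})^\chi,$$
and the claim follows from $G^0_{vv}\le D$. ∎

**Lemma 6.** *We have $E^0\le6D(2+\log n)$.*

*Proof.* Regard $\mathcal P_i$ as a wire $[0,D]$ parametrized by resistance, and extend $G^0$ to its points $w$. Then $-\partial_\lambda G^0_{ww}=\sum_kK_k(G^0_{wk})^2$.

Fix $k$, and let $v=v(k)$ and $g=G^0_{vv}$. The distance from $v$ to the substation is at least $g$. For the point $w$ at distance $t<g$ upstream of $v$,
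$$G^0_{wk}=G^0_{vk}G^0_{wv}/g,\qquad G^0_{wv}\ge g-t,\qquad G^0_{ww}\le g+t\le2g .$$
The first relation holds because $v$ separates $w$ from $k$. The second holds because a unit injection drives at most unit current through any line. The third is the triangle inequality for effective resistance. Consequently,
$$\int_0^D\frac{(G^0_{wk})^2}{G^0_{ww}}\,dw\ge\frac{(G^0_{vk})^2}6 .$$

Multiply by $K_k$, sum over $k$, and integrate in $\lambda$. This gives $E^0\le6[\Phi(0)-\Phi(\infty)]$, where
$$\Phi(\lambda):=\int_0^D\log(G^0_{ww}/D)\,dw\le0.$$
At distance $t$ from an end of a line of resistance $a$, grounding both ends shows that $G^0_{ww}\ge t(a-t)/a$. Integrating this bound, we find
$$\Phi\ge\sum_{e\in\mathcal P_i}|z_e|\big(\log(|z_e|/D)-2\big)\ge-D(2+\log n).\qquad∎$$

**Lemma 7.** *We have $E\le CD\,n^{\alpha_+}\log(2n)$.*

*Proof.* By Lemma 5, $E\le(D/\chi)\sum_k\int_0^\infty f_k^\chi\,d\lambda/\lambda$. The maximum principle gives
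$$G^0_{kv}\le\min\{G^0_{vv},G^0_{kk}\}\le\min\{D,1/(\lambda K_k)\}.$$
Hence $f_k\le\min\{\lambda K_kD,\,1/(\lambda K_kD)\}$.

Split the $k$th integral at the window $n^{-2}\le\lambda K_kD\le n^2$. The parts outside the windows total at most $2n^{1-2\chi}/\chi\le4$. The windows have total $d\lambda/\lambda$-measure $4n\log n$, and $\sum_k\int f_k\,d\lambda/\lambda=E^0/D$. By Hölder's inequality, they contribute at most $(4n\log n)^{1-\chi}(E^0/D)^\chi$. Now apply Lemma 6 and $1-\chi=\alpha_+$. ∎

## V. Construction of Vulnerable Feeders

The constructions assume $\delta>0$ and use only two extreme line types. Since lengths are arbitrary, every impedance $z$ with $\arg z=\pm\beta$ is available.

### A. Successive grounding

When the gains are widely separated, the inverters restore their voltages one after another. In the auxiliary circuit, this corresponds to grounding the nodes in turn.

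An *ordered tree* is defined recursively. It is either a single node or the *join* of ordered trees $\mathcal T_1$ and $\mathcal T_2$ by a line $z$. In the join, the root of $\mathcal T_1$ becomes a child of the root of $\mathcal T_2$, and the nodes of $\mathcal T_1$ precede those of $\mathcal T_2$. The root is thus always last.

Connect the root of $\mathcal T$ to ground through $g\in\Sigma\setminus\{0\}$, with no shunts. Let $g_k$ be the driving-point impedance at the root after the first $k$ nodes are grounded, and set
$$N(\mathcal T,g):=\frac1{|g|}\sum_{k\ge1}|g_{k-1}-g_k| .$$
A single node has $N=1$. Writing $g\parallel z:=gz/(g+z)$, a join satisfies
$$N(\mathcal T,g)=\frac{|g|}{|g+z|}\,N(\mathcal T_1,g+z)+\frac{|z|}{|g+z|}\,N(\mathcal T_2,g\parallel z).\tag{7}$$
To see this, note that the lines of $\mathcal T_2$ carry no current while $\mathcal T_1$ is being grounded. If the driving-point impedance at the root of $\mathcal T_1$ is $w$, the one at the root of $\mathcal T$ is $(g\parallel z)+g^2w/(g+z)^2$. Afterward, $\mathcal T_2$ is connected to ground through $g\parallel z$.

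The weights in (7) sum to one if $g$ and $z$ have the same argument, and to more than one otherwise. This excess is the source of the amplification.

**Lemma 8.** *Connect the root $i$ of an ordered tree $\mathcal T$ to the substation by a line $z_i$ of argument $\beta$. There are gains for which*
$$\gamma_i\ge c\,N(\mathcal T,z_i)\,d_i .$$
*The same bound holds with all gains equal to $1$, after finitely many leaves are attached to nodes of $\mathcal T$ by arbitrarily short lines.*

*Proof.* Number the nodes in their order and take $K_k=\varepsilon^k$, where $1/\varepsilon$ is a large integer. Let $\Delta_k$ be the leading principal minors of $X$, with $\Delta_0=1$. The pivots $p_k=\Delta_k/\Delta_{k-1}$ have positive real parts, because the Hermitian part of $X$ is positive definite. Consider
$$\det(I+XK/\nu)=\sum_{S\subseteq\{1,\dots,n\}}\det X_{SS}\prod_{v\in S}(K_v/\nu).$$
Put $\nu=\varepsilon^kw$ and divide by $\prod_{v<k}(K_v/\nu)$. As $\varepsilon\to0$, the result tends to $\Delta_{k-1}+\Delta_k/w$, locally uniformly in $w\ne0$. By Hurwitz's theorem, $XK$ has $n$ distinct eigenvalues $\mu_k=\varepsilon^k(p_k+o(1))$. Hence there are coefficients $b_v$ such that
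$$s^{\rm Q}(t)=\sum_vb_ve^{-\mu_vt},\qquad \mathbf e_i^\top(X^{-1}+K/\nu)^{-1}\mathbf e_i=\sum_v\frac{b_v\,\nu}{\nu+\mu_v}.$$

Evaluate the second identity at $\nu_k=\varepsilon^{k+1/2}$ for $k=0,\dots,n-1$. The shunt $K_v/\nu_k$ tends to infinity for $v\le k$ and to zero for $v>k$. The left side therefore tends to $e^{\mathrm j\theta_{\rm c}}g_k$. The coefficient $\nu_k/(\nu_k+\mu_v)$ tends to $1$ for $v>k$ and to $0$ otherwise. This limiting linear system is invertible, so $b_v\to e^{\mathrm j\theta_{\rm c}}(g_{v-1}-g_v)$.

It follows that $s^{\rm Q}(t_k)\to e^{\mathrm j\theta_{\rm c}}g_k$ at the times $t_k=\varepsilon^{-k-1/2}$, $k=0,\dots,n$. For small $\varepsilon$,
$$\int_0^\infty|\dot s^{\rm Q}|\,dt\ge\sum_{k=1}^n|s^{\rm Q}(t_{k-1})-s^{\rm Q}(t_k)|>\tfrac12|z_i|\,N(\mathcal T,z_i).\tag{8}$$

Since $\mathcal P_i$ is a single line, $s^{\rm P}=m\,s^{\rm Q}$ with $m=\eta_i/\xi_i$. The number $m$ is not real, because $-\pi/2<\arg\eta_i\le0<\theta_+=\arg\xi_i<\pi/2$. The real-linear map $w\mapsto(\operatorname{Re}(mw),\operatorname{Re}w)$ is thus invertible, and $|\operatorname{Re}\dot s|\ge c|\dot s^{\rm Q}|$. Lemma 1, (5), and (8) give $cNd_i\le\gamma_i+Cd_i\le C\gamma_i$.

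For equal gains, rescale time so that all $K_k$ are integers. Give node $k$ the gain $1$, and attach to it $K_k-1$ leaves of gain $1$ by lines of length $l$. At $l=0$ each cluster has a common voltage, and its total reactive power obeys the original equation. The values $s^{\rm Q}(t_k)$ are continuous in $l$. Hence (8) persists for small $l>0$, and the previous paragraph applies. ∎

### B. Exact growth rate in the depth

**Lemma 9.** *Let $N_\ell(g)$ be the supremum of $N(\mathcal T,g)$ over ordered trees of height at most $\ell$. Then $N_\ell(e^{\pm\mathrm j\beta})\ge\rho^\ell$.*

*Proof.* By scaling and conjugation, $N_\ell(g)$ depends only on $|\arg g|$. By (7), it is a supremum of continuous functions and hence lower semicontinuous. The claim holds for $\ell=0$. Assume it for $\ell$.

Take $g=e^{\mathrm j\beta}$ and positive integers $B$ and $T$. Give the root $B+BT$ children, attached by lines $z_p$ of modulus $B$. The first $B$ lines have argument $-\beta$, and the others alternate between $\beta$ and $-\beta$. Put $w_p:=(1/g+\sum_{p'\le p}1/z_{p'})^{-1}$. Repeated use of (7) gives
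$$N_{\ell+1}(g)\ge\sum_p\frac{|w_{p-1}||w_p|}{B}\,N_\ell(w_{p-1}+z_p).$$

By (2), $|w_p|\le1$. Hence $|\arg(w_{p-1}+z_p)|\to\beta$ uniformly in $p$ as $B\to\infty$. The weights form Riemann sums, so lower semicontinuity yields
$$N_{\ell+1}(g)\ge\rho^\ell\left[\int_0^1\frac{dt}{|e^{-\mathrm j\beta}+te^{\mathrm j\beta}|^2}+\int_0^T\frac{dt}{(2+t)^2\cos^2\beta}\right].$$
The first integral equals $\delta/(2\sin\delta)$. The second tends to $1/(1+\cos\delta)$ as $T\to\infty$. ∎

The construction attains the constant of Lemma 3, which gives the first main result.

**Theorem 1.** *Consider model (1) with a fixed finite catalog. If $\delta=0$, then $cd_i\le\gamma_i\le Cd_i$ for all feeders, gains, and targets. If $\delta>0$, then for all $h\ge1$,*
$$c\,\rho^h\le\Gamma_{\rm dep}(h)\le C\,\rho^h,\qquad \rho=\frac{\delta}{2\sin\delta}+\frac1{1+\cos\delta}.$$
*These bounds remain valid when all gains are required to equal $1$.*

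*Proof.* The case $\delta=0$ follows from Lemmas 1 and 2. For $\delta>0$, the upper bound follows from Lemmas 2 and 4. The lower bound for $h=1$ is contained in Lemma 1. For $h\ge2$, Lemma 9 provides an ordered tree of height at most $h-2$ with $N\ge\rho^{h-2}/2$. The equal-gain version of Lemma 8 turns it into a feeder of depth at most $h$. ∎

### C. Polynomial growth in the size

The trees of Lemma 9 have very large degrees. The next construction uses its nodes economically.

**Lemma 10.** *Let $\ell\ge0$ be an integer.*

*(a) Some ordered tree with $2^\ell$ nodes has $N(\mathcal T,e^{\mathrm j\beta})\ge\sec^\ell(\delta/3)$.*

*(b) Some ordered tree with at most $2^\ell$ nodes, height at most $\ell$, and all $|z_e|\le C$ has $N(\mathcal T,e^{\mathrm j\beta})\ge c\sec^\ell(\delta/3)/\sqrt{\ell+1}$.*

*Proof.* (a) Let $\mathcal T_\ell(g)$ be a single node. For $p<\ell$, let $\mathcal T_p(g)$ be the join of $\mathcal T_{p+1}(g+z)$ and $\mathcal T_{p+1}(g\parallel z)$ by the line
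$$z=|g|\exp\big((-1)^{p+1}\mathrm j\beta\big).$$
Take $\mathcal T=\mathcal T_0(e^{\mathrm j\beta})$.

Since $|z|=|g|$, both $g+z$ and $g\parallel z$ bisect the angle between $g$ and $z$. This angle therefore depends only on the stage $p$. Calling it $\psi_p$, we have $\psi_0=\delta$ and $\psi_{p+1}=\delta-\psi_p/2$, so
$$\psi_p=\frac{2\delta}3+\frac\delta3\Big(-\frac12\Big)^p.$$
Both weights in (7) equal $\frac12\sec(\psi_p/2)$. Hence $N=\prod_{p<\ell}\sec(\psi_p/2)$. The average of $\psi_0,\dots,\psi_{\ell-1}$ is at least $2\delta/3$, and $\log\sec$ is convex and increasing on $[0,\pi/2)$. This proves (a).

(b) Label the two recursive calls $+1$ and $-1$, respectively. At stage $p$ they change $\log|g|$ by $\pm a_p$, where $a_p=\log(2\cos(\psi_p/2))$. The $a_p$ converge geometrically to $\log(2\cos(\delta/3))>0$. Thus $|g|\le C$ as long as the sum of the labels is nonpositive.

End the recursion with a single node whenever this sum becomes positive. All lines then satisfy $|z|\le C$. By the reflection principle, $\binom{\ell}{\lfloor\ell/2\rfloor}\ge c2^\ell/\sqrt{\ell+1}$ label sequences of length $\ell$ have no positive partial sum. Each contributes at least $2^{-\ell}\sec^\ell(\delta/3)$ to the expansion of (7). ∎

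**Theorem 2.** *Consider model (1) with a fixed finite catalog, $\delta>0$, and arbitrary positive gains. For all $n\ge1$,*
$$c\,n^{\log_2\sec(\delta/3)}\le\Gamma_{\rm size}(n)\le C\,n^{1-\cos(\delta/2)}\log(2n).$$

*Proof.* The upper bound follows from Lemmas 2 and 7. The lower bound follows from Lemmas 8 and 10(a) with $\ell=\lfloor\log_2n\rfloor$. ∎

*Remark:* The two exponents do not coincide. Since $\alpha_-\ge\delta^2/(18\log2)$ and $\alpha_+\le\delta^2/8$, their ratio is below $1.56$.

### D. Consequence for network planning

The MILP in [1] constrains the path of every node. We therefore also compare the impact with the longest path in the feeder.

**Corollary 1.** *Let $\delta>0$. For every $n$, some feeder with at most $n$ consumer nodes and suitable gains has a node $i$ with*
$$\gamma_i\ge\frac{c\,n^{\alpha_-}}{(\log 2n)^{3/2}}\,\max_kd_k .\tag{9}$$
*Moreover, assign any positive weight to each line type, and fix any tolerance $\bar y$. There is a feeder with all gains equal to $1$ in which every node has weighted path length at most $1$, and yet $\gamma_i>\bar y$ for some $i$.*

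*Proof.* Apply Lemma 8 to the tree of Lemma 10(b) with $\ell=\lfloor\log_2n\rfloor$ and $z_i=e^{\mathrm j\beta}$. Then $d_i\ge c$ and $\max_kd_k\le C(\ell+1)$, which gives (9). The equal-gain version of Lemma 8 shows that $\gamma_i/\max_kd_k$ is also unbounded when all gains equal $1$. Multiplying all lengths by a common factor rescales time and multiplies $\gamma_i$ by that factor. Choose the factor so that the largest weighted path length is $1$. ∎

Theorem 2 also supplies a repair. The number $n$ is known before the topology is chosen, so the constraint $Cn^{\alpha_+}\log(2n)\,d_i\le\bar y$ is linear in the path variables of [1]. It guarantees $\gamma_i\le\bar y$ for all gains. By (9), a margin that is polynomial in $n$ cannot be avoided.

## VI. Numerical Example

Take two line types that share the positive-sequence impedance $0.3655+\mathrm j0.2520\ \Omega/\mathrm{km}$ used in [1]. Let the first have an ideal return path, so that its mutual impedance is zero. Let the second have a mutual impedance equal to the positive-sequence impedance. A one-line model cannot tell them apart, but $\delta\approx41.0^\circ$. Table I evaluates the rates for this and two other spreads.

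**Table I. Growth rates of the worst-case amplification**

| $\delta$ | $\rho$ | $\alpha_-$ | $\alpha_+$ |
|---|---|---|---|
| $30^\circ$ | 1.059 | 0.022 | 0.034 |
| $41.0^\circ$ | 1.115 | 0.041 | 0.063 |
| $60^\circ$ | 1.271 | 0.090 | 0.134 |

The growth in $n$ is slow, and our extremal feeders need widely separated gains or very many inverters. The lower bounds limit what can be guaranteed from path data alone. They do not predict large amplification in a typical feeder.

## VII. Conclusion

This study has examined the path-reactance criterion on linearized three-phase feeders with transposed lines and one gain per node. The criterion holds up to a constant exactly when all line types in the catalog have the same coupling angle. Any positive spread makes its worst-case error unbounded, so a perturbation bound that is uniform in the feeder size cannot exist in this model. The error grows exponentially in the depth, at a rate that we have determined exactly. For arbitrary gains, it grows polynomially in the number of nodes.

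Three questions remain open: the exact exponent in Theorem 2, the growth in $n$ when all gains are equal, and the upper bounds for untransposed lines or phase-dependent gains.

## References

[1] H. Sasahara, T. Yamada, J. Imura, and H. Sandberg, "Resilient distribution network planning against dynamic malicious power injection attacks," *IEEE Trans. Control Netw. Syst.*, accepted; arXiv:2511.13698, 2025.

[2] M. Lindström, H. Sasahara, X. He, H. Sandberg, and K. H. Johansson, "Power injection attacks in smart distribution grids with photovoltaics," in *Proc. European Control Conf.*, 2021.

[3] G. Pantazis, R. Boelen, and M. S. Chong, "Safety verification for voltage control in inverter dominated radial distribution networks under actuator and sensor adversarial attacks," arXiv:2610.41910, 2026.

[4] E. Abukhousa, A. Raymaker, A. Chhotaray, D. Molzahn, S. Zonouz, and S. Meliopoulos, "From Caveman to COBA: Coordinated optimization-based attacks on grid-edge smart inverters in DER-rich power systems," arXiv:2610.33401, 2026.

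[5] L. Gan and S. H. Low, "Convex relaxations and linear approximation for optimal power flow in multiphase radial networks," in *Proc. Power Systems Computation Conf.*, 2014.

[6] V. Kekatos, L. Zhang, G. B. Giannakis, and R. Baldick, "Voltage regulation algorithms for multiphase power distribution grids," *IEEE Trans. Power Syst.*, vol. 31, no. 5, 2016; arXiv:1508.06594.

[7] A. McIntosh, "On the comparability of $A^{1/2}$ and $A^{*1/2}$," *Proc. Amer. Math. Soc.*, vol. 32, pp. 430–434, 1972.

[8] K. Astala, "Area distortion of quasiconformal mappings," *Acta Math.*, vol. 173, pp. 37–60, 1994.

[9] S. Smirnov, "Dimension of quasicircles," *Acta Math.*, vol. 205, pp. 189–197, 2010; arXiv:0904.1237.

[10] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.
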